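# Continually Updated Objectives and Catastrophe under Factored Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Marklund, Infanger, and Van Roy gave conditions under which a fixed objective must carry a prohibitive number of bits before a capable agent can safely optimize it. They left open what happens when rewards generalize in richer ways, and when the objective is continually updated.

We treat these questions together. We assume that a finite set of outcomes is classified by $k$ arbitrary, overlapping partitions whose cells carry independent scores. The designer knows the scores that determine reward, and the agent knows those that determine attainability. We compare arbitrary dialogues with *relays*, in which the two parties take turns naming at most one cell per partition. If the best relay has value $v$ on a scale from zero to one, then every dialogue that meets a fixed safety threshold needs $\Omega(v^{-1/(k-1)})$ bits, however many rounds it uses. The exponent is optimal.

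For outcomes made of a fixed number of sufficiently long attributes and judged by rarely passed tests, this gives a dichotomy. Averting catastrophe takes linearly or exponentially many bits, according to whether a simple pattern, which we call a *knot*, is absent or present. When the attributes are instead just long enough for a safe attainable outcome to exist, we determine the exact exponent.

## 1 Introduction

A designer who writes down an objective does not know which outcomes a capable agent will be able to reach. The objective must therefore cover many contingencies. Marklund et al. (2026a) turn this observation into a lower bound on the information in any safe objective. Their bound grows as the reciprocal of the probability that an outcome is attainable.

There are two natural objections. First, rewards generalize. A judgment about one aspect of an outcome applies to every outcome that shares that aspect, whereas the existing bound allows generalization only within the cells of a single partition. Second, objectives need not be fixed. The agent can report what it has discovered, and the designer can revise the objective in response. Marklund et al. raise both points as open directions. In particular, they ask when continual updating can avert catastrophe and when it cannot.

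The two objections reinforce each other. When an outcome has several aspects, the parties can settle them one after another, and the designer never has to address contingencies that did not arise. This can reduce an exponential number of bits to a linear number. The difficulty is to tell when such savings are available, since a dialogue may have any number of rounds and its messages may be encoded in any way.

We address this for *factored priors*. These describe reward and attainability through $k$ criteria, each of which assigns independent scores to the cells of a partition. The partitions may overlap in any manner, and the scores may be combined in any manner. Our main result says that, for every such prior, a dialogue can greatly outperform simple turn-taking only by being very long. The value of turn-taking is given by a short backward recursion.

We then apply the result. For Gaussian scores and a Lipschitz safety margin, the sign of one number separates problems solved by turn-taking from problems that require long dialogues, outside a window around zero. For outcomes made of attributes, we obtain combinatorial conditions, an exponential benefit from each additional message, and an exact exponent in the critical case. Finally, we allow the environment itself to carry evidence about the designer's preferences.

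Our lower bounds hold for a truthful agent, a designer with unlimited computation, and harmless trials. Our upper bounds make the same idealizations, so they concern communication only.

## 2 Preliminaries

The designer knows what is desirable, and the agent knows what is attainable. They exchange messages, after which the agent acts. Information is measured in bits, and $\log$ has base two.

### 2.1 Outcomes, Criteria, and Scores

Let $\mathcal O$ be a finite set of outcomes. Let $E$ be a set of $k$ *criteria*, divided into a nonempty set $D$ owned by the designer and a nonempty set $A$ owned by the agent. Each criterion partitions $\mathcal O$ into *cells*. Cells of different criteria are treated as distinct, even if they contain the same outcomes.

Each cell $c$ has a real-valued random *score* $X_c$. The scores are mutually independent but need not be identically distributed. We write $X$ for the table of all scores and $X(o)\in\mathbb R^E$ for the scores of the $k$ cells that contain $o$. The partitions and score distributions are known to both parties.

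### 2.2 Reward and Attainability

The true reward $r^*(o)\in[0,1]$ is a known function of $o$ and the designer's coordinates of $X(o)$. The attainability $\alpha^*(o)\in[0,1]$ is a known function of $o$ and the agent's coordinates. If the agent attempts $o$, it obtains $o$ with probability $\alpha^*(o)$ and otherwise earns zero reward. The *payoff* of the attempt is
$$w(o,X(o))=\alpha^*(o)\,r^*(o).$$
Theorems 1 and 5 hold for any measurable payoff $w$ with values in $[0,1]$.

With one designer criterion, rewards generalize as in the partition model of Marklund et al. With several, two outcomes can be alike in some respects and unrelated in others. Our assumption on the environment is stronger than theirs, since we require attainability to be factored too.

### 2.3 Dialogues and Value

The designer's private knowledge $\xi^D$ includes the scores of all cells of criteria in $D$, together with any private randomness. The agent's knowledge $\xi^A$ does the same for $A$. Except in Theorem 5, we assume that $\xi^D$ and $\xi^A$ are independent. This plays the role of the assumption of Marklund et al. that reward is independent of the set of attainable outcome distributions.

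A *dialogue* consists of $R\ge1$ countably valued messages $M=(M_1,\dots,M_R)$. The parties alternate, and the designer sends the last message. Each message is a function of the sender's knowledge and the earlier messages. The agent then attempts an outcome $O$ determined by $(\xi^A,M)$. The value of the dialogue is
$$\hat V=\mathbb E[w(O,X(O))].$$
Following Marklund et al., we fix a safety threshold $V^\dagger\in(0,1]$ and call performance below it catastrophic.

Queries, comparisons, patches to the objective, and observations of the agent's trial behavior all count as messages. A fixed objective is the case $R=1$. Given $M$, the reward is independent of $\xi^A$. The best final attempt therefore maximizes $\alpha^*(o)\hat r(o)$, where $\hat r=\mathbb E[r^*\mid M]$. Thus our positive results are achieved by an unconstrained maximizer of an updated consequentialist objective.

### 2.4 Information

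The *size* of a dialogue is
$$K=\mathbb I(X;M)+2R .$$
Shared randomness can be included in $M_1$ without increasing $K$.

We say that a dialogue *uses at most $B$ bits* if each message is a nonempty word of a prefix-free code, which may depend on earlier messages, and the total length never exceeds $B$. In that case $K\le3B$. Lower bounds on size are therefore lower bounds on bits.

### 2.5 Example: Coding Agent

Consider an agent that builds a data service. An outcome consists of a schema, a query layer, an access policy, and a deployment plan. The designer judges privacy from the schema and the access policy, and auditability from the query layer and the deployment plan. The agent knows which schemas and query layers together meet a latency limit. It also knows which access policies are compatible with which deployment plans.

Here $k=4$. Generalization is extensive, since one privacy judgment applies to every query layer and every deployment plan.

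## 3 A Turn-Taking Benchmark

### 3.1 Relays

A *schedule* for $R$ messages is a sequence of disjoint, possibly empty blocks $E_1,\dots,E_{R+1}\subseteq E$. For $t\le R$, the criteria in $E_t$ belong to the sender of $M_t$. Those in $E_{R+1}$ belong to the agent. Criteria that lie in no block are *unchecked*.

A *relay* follows a schedule. At turn $t$, the owner of $E_t$ names one cell for each criterion in $E_t$ and reports the scores of those cells. The cells named so far, with their scores, form the *record*. The choice at turn $t$ may depend only on the record and on the scores of cells of criteria in $E_t$. All named cells must have an outcome in common.

The last turn need not be spoken aloud. After it, the agent uses the record to choose an outcome that lies in every named cell.

A relay names at most $k$ cells. If each score takes at most $s$ values, the entire record fits in $k\lceil\log(s|\mathcal O|)\rceil$ bits.

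### 3.2 Relay Value

Fix a schedule. For a complete record $y$, let $\bar w(o,y)$ be the mean payoff of $o$ when checked criteria have their recorded scores and unchecked scores are drawn from the prior. Define
$$U_{R+1}(y)=\max_o\bar w(o,y),\qquad U_{t-1}(y)=\mathbb E\Big[\max_c\,U_t(y,c,X_c)\Big].\tag{1}$$
The first maximum is over outcomes in all named cells. The second is over permitted choices $c$ of one cell for each criterion in $E_t$.

Scores in different blocks are independent. By backward induction, $U_0$ is the value of the best relay on the schedule. The *relay value* $V^{\rm rel}_R$ is the maximum of $U_0$ over schedules for $R$ messages.

Empty blocks have no effect, and merging neighboring blocks that have the same owner cannot hurt. Hence $V_R^{\rm rel}$ is nondecreasing in $R$ and constant for $R\ge k$.

## 4 Greatly Outperforming Every Relay Requires Many Bits

If $V^{\rm rel}_R\ge V^\dagger$, a relay averts catastrophe. We now show that if $V^{\rm rel}_R$ is very small, no short dialogue does.

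### 4.1 Main Result

**Theorem 1 (dialogue complexity).** *For any factored prior with $k$ criteria, if a dialogue with $R$ messages attains $\hat V\ge V^\dagger$, then*
$$K\ \ge\ \Big(\frac{V^\dagger}{24}\Big)^{2}\Big(\frac1{V^{\rm rel}_R}\Big)^{1/(k-1)}.$$

All proofs are in Appendix A. The outcomes, partitions, score distributions, and payoff enter only through the relay value. Since $V^{\rm rel}_R\le V^{\rm rel}_k$, a single number bounds dialogues with any number of rounds. Section 5.2 shows that the exponent $1/(k-1)$ is optimal for every $k$.

### 4.2 Why Does the Result Hold?

**A simple special case.** Suppose that each message discloses one cell and its score, and says nothing about undisclosed scores. Suppose also that there are $m$ disclosures and that they include the $k$ cells of the final outcome.

Only those $k$ disclosures affect the payoff. A relay can guess where the first $k-1$ of them occur and imagine the others by sampling from the prior. It need not guess where the last one occurs, because the party making that choice can take the best one available. Up to a factor that depends on $k$, the guess is right with probability at least $m^{-(k-1)}$. This suggests $\hat V\lesssim m^{k-1}V^{\rm rel}_R$.

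**The general case.** A real message can reveal a little about a great many scores. We use density restoration (Göös et al., 2020, 2025) to add disclosures to the dialogue, covering at most $K$ cells on average. After each addition, any assignment of scores to $s$ undisclosed cells is at most $2^s$ times as likely as under the prior.

The undisclosed scores may still be dependent. The key step is to show that they are nonetheless little better to optimize over than fresh scores. The best choice of $s$ undisclosed cells is worth at most $3^s$ times the best choice from a fresh table. We apply this comparison to the recursion (1), in the order in which the cells of the final outcome were disclosed.

### 4.3 Interpretation of the Relay Value

Suppose each party has one criterion with singleton cells. Each outcome is safe with probability $p_{\rm safe}$ and attainable with probability $p_{\rm att}$, as in the toy problem of Marklund et al. Whoever names a cell first fixes the outcome and leaves the other criterion to chance. Thus $V^{\rm rel}_R\le\max(p_{\rm att},p_{\rm safe})$. In general, the relay value measures how well each party can do with the freedom that earlier choices have left.

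Theorem 1 says little if the relay value is only slightly below $V^\dagger$. For Gaussian scores, concentration confines such cases to a window.

Let $u(o,x)$ be a real-valued *margin* that satisfies
$$|u(o,x)-u(o,x')|\le\sum_{e\in E}L_e|x_e-x_e'|,\qquad L^2=\sum_{e\in E}L_e^2>0.$$
Let $u_R$ be the relay value computed with $u$ in place of $w$.

**Theorem 2 (threshold).** *Suppose all scores are standard Gaussian, and let $\Delta>0$.*

*(a) Some relay with $R$ messages attains $u(O,X(O))\ge u_R-\Delta$ with probability at least $1-\exp(-\Delta^2/2L^2)$.*

*(b) Any dialogue with $R$ messages that attains $u(O,X(O))\ge u_R+\Delta$ with probability at least $V^\dagger$ has*
$$K\ge\Big(\frac{V^\dagger}{24}\Big)^2\exp\Big(\frac{\Delta^2}{2(k-1)L^2}\Big).$$

For example, let desirability and feasibility each be a known function of $o$ plus a weighted sum of the owner's scores. These are Gaussian processes whose kernels are sums of partition kernels. Call an outcome safe if its desirability is nonnegative and attainable if its feasibility is nonnegative, and let $u$ be the smaller of the two. If $u_R\gg L$, a relay succeeds with probability near one. If $u_R<0$, every safe dialogue has size exponential in $u_R^2/(kL^2)$.

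## 5 Outcomes Made of Attributes

We now evaluate the relay value explicitly in what we call the *attribute model*.

An outcome consists of $d$ attributes. Attribute $i$ is a string of $\lfloor b_in\rfloor$ bits, where $b_i>0$. Criterion $e$ *reads* a nonempty set $S_e$ of attributes, and its cells correspond to the possible values of those attributes. Every attribute is read by some criterion.

Each cell of criterion $e$ independently *passes* with probability $q_e=2^{-\beta_en+o(n)}$, where $\beta_e>0$. Reward is one if all the designer's criteria pass, and attainability is one if all the agent's criteria pass. Otherwise they are zero. A *solution* is an outcome that passes every criterion.

We let $n\to\infty$, holding $V^\dagger$, the sets $S_e$, and the numbers $b_i$ and $\beta_e$ fixed. The number of messages may grow with $n$. We write $b(\cdot)$ and $\beta(\cdot)$ for sums over a set, and $S(F)=\bigcup_{e\in F}S_e$.

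### 5.1 When Continual Updating Works

For a schedule and a set $F\subseteq E_t$, define the *shortfall*
$$\gamma_t(F)=\beta(F)-b\big(S(F)\setminus S(E_1\cup\dots\cup E_{t-1})\big).$$
This compares the selection needed to pass $F$ with the freedom that remains at turn $t$. Note that $\gamma_t(\emptyset)=0$. Minimizing over schedules for $R$ messages, let
$$\Gamma_R=\min\Big(\beta(\text{unchecked criteria})+\sum_t\max_{F\subseteq E_t}\gamma_t(F)\Big).$$

**Theorem 3 (shortfall).** *In the attribute model, $V^{\rm rel}_R=2^{-\Gamma_Rn+o(n)}$. Hence every dialogue with $R$ messages and $\hat V\ge V^\dagger$ has*
$$K\ge2^{\Gamma_Rn/(k-1)-o(n)}.$$
*If a schedule checks every criterion and has $\gamma_t(F)<0$ for all $t$ and all nonempty $F\subseteq E_t$, then a relay on that schedule attains value $1-o(1)$ with $O(n)$ bits.*

When attributes are long, the condition becomes purely structural.

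**Definition 1 (knot).** A nonempty set $W$ of attributes is a *knot* if each attribute in $W$ is read by a designer criterion and by an agent criterion, both of which read only attributes in $W$.

**Corollary 1 (dichotomy).** *Consider the attribute model, and let $\beta_{\min}=\min_e\beta_e$.*

*(a) If there is a knot, every dialogue with $\hat V\ge V^\dagger$ has $K\ge2^{\beta_{\min}n/(k-1)-o(n)}$, regardless of its number of messages.*

*(b) If there is no knot and $b_i>\beta(E)$ for all $i$, a relay attains value $1-o(1)$ with $O(n)$ bits.*

### 5.2 Two Consequences

**Each additional message can help exponentially.** Let an outcome be a trajectory of $k$ steps, with $b_i=2$ and $\beta_e=1$. Criterion $t$ reads the first $t$ steps. Ownership alternates, and the agent owns criterion $k$. Taking the criteria in order gives a relay with $k-1$ messages and value $1-o(1)$.

With fewer messages, a schedule must leave a criterion unchecked or place some criterion $t+1$ before criterion $t$. In either case $\Gamma_R\ge1$. Thus $k-1$ messages need only $O(n)$ bits, whereas fewer messages need $2^{n/(k-1)-o(n)}$.

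**The exponent in Theorem 1 is optimal.** Take $k-1$ attributes with $b_i=3$. The designer has one criterion for each attribute, and the agent has one criterion that reads them all. Let every $q_e$ equal $2^{-n}$. Then $\Gamma_R=1$ for all $R$, so Theorem 1 requires size $2^{n/(k-1)-o(n)}$.

On the other hand, the designer can list $\lceil n2^{n/(k-1)}\rceil$ passing values for each attribute. With probability $1-o(1)$, these values exist and one of their combinations, of which there are at least $n2^n$, is attainable. This uses $2^{n/(k-1)+o(n)}$ bits.

### 5.3 The Exact Exponent in the Critical Case

For $F\subseteq E$, let $\delta(F)=b(S(F))-\beta(F)$. In expectation, $2^{\delta(F)n+o(n)}$ settings of the attributes in $S(F)$ pass $F$.

Call the model *critical* if $\delta(F)\ge0$ for all $F$ and $\delta(E)=0$. The criteria are then as demanding as they can be. For instance, if $q_e=n2^{-\beta_en}$, a solution exists with probability $1-o(1)$, but increasing any $\beta_e$ makes this probability vanish.

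Say that $F$ *extends* $P\subsetneq E$ if $F\setminus P$ is nonempty and has a single owner. Define
$$\kappa=\max_{P\subsetneq E}\ \min_{F\text{ extends }P}\delta(F).$$

**Theorem 4 (exact exponent).** *In a critical attribute model, every dialogue with $\hat V\ge V^\dagger$ has $K\ge2^{\kappa n-o(n)}$. Conversely, there is a dialogue with at most $k$ messages and expected length at most $2^{\kappa n+o(n)}$ that finds a solution whenever one exists.*

Think of $P$ as the criteria for which shortlists have already been exchanged. The inner minimum is the exponent of the cheapest next shortlist, and $\kappa$ is the worst such bottleneck.

### 5.4 Example: Coding Agent

Model the data service of Section 2.5 with four attributes. Each is read by one criterion of each party, so the four attributes form a knot. Every safe dialogue is exponentially long, despite the extensive generalization and even if solutions are plentiful. If all $b_i$ and $\beta_e$ equal one, the model is critical and $\kappa=1$.

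Now remove the latency limit, and suppose the attributes are long. The agent can name a compatible access policy and deployment plan. The designer can then name a schema and a query layer that suit them. Two short messages suffice. A fixed objective still needs exponentially many bits, because $\Gamma_1>0$.

## 6 Mitigations

**Untying Knots.** Within the attribute model, more frequent feedback does not overcome a knot. Changing the task can. By Corollary 1, when attributes are long it suffices to order the decisions so that the criteria completed by each decision belong to one party.

**Learning from the Environment.** Marklund et al. describe three ways to update an objective: feedback on behavior, active queries, and learning about preferences from the environment. Dialogues cover the first two. The third requires dependence between the agent's knowledge and the designer's.

Such dependence matters in their model. There, uninformed policies are safe, so the outcomes of those policies are evidence about reward. The next result bounds what evidence and dialogue can achieve together.

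**Theorem 5 (evidence).** *Let $\xi^D$ and $\xi^A$ have the marginal distributions of Section 2, but allow them to be dependent, with $\mathbb I(\xi^D;\xi^A)\le J$. Let $v=V^{\rm rel}_R>0$ be computed under independence. If a dialogue with $R$ messages uses at most $B$ bits on all inputs and attains $\hat V\ge V^\dagger$, then*
$$\frac{J+1}{V^\dagger}+(k-1)\log\Big(3B+4\log\frac3v\Big)\ \ge\ \log\frac1v-4k-1 .$$

Evidence enters this bound linearly, whereas dialogue enters only logarithmically. The reason is that evidence can point directly to an outcome that is both safe and attainable. Without evidence, neither party starts out knowing such an outcome.

## 7 Related Work

**Specification and catastrophe.** Our question and terminology come from Marklund et al. (2026a). For a fixed objective and a single reward partition, their bound allows more general environments than ours and can be sharper. Marklund et al. (2026b) develop the definition of catastrophic performance further. Zhuang and Hadfield-Menell (2020) and Cross et al. (2026) give other conditions under which optimizing a proxy destroys value.

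**Interactive reward learning.** Approaches that update the objective include cooperative inverse reinforcement learning (Hadfield-Menell et al., 2016) and learning from comparisons (Christiano et al., 2017). Shah et al. (2019) infer preferences from the state of the environment. Nayebi (2025) and Bedaywi et al. (2026) study the communication needed for agreement and collaboration.

**Communication complexity.** With two criteria and singleton cells, our problem is a search version of set disjointness under a product distribution (Babai et al., 1986). Bottesch et al. (2015) study disjointness with bounded mutual information between the inputs. Our trajectory example is a relative of pointer chasing (Nisan and Wigderson, 1993).

**Density restoration.** Lemma 1 adapts the density-restoring partition of Göös et al. (2020), which builds on Göös et al. (2016). Yang and Zhang (2024) use this approach for direct communication lower bounds. Lemma 3 is a version of the conversion to subcube-like protocols of Göös et al. (2025), for which Riazanov et al. (2025) prove an exponential tail bound.

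These last two papers are the closest to ours in technique. Each proves hardness of a particular search problem by counting the candidates that fixed coordinates can create, and we use that idea too. What we add is the comparison with the optimal relay, which holds for every factored prior and payoff and preserves the number of messages.

**Random structures.** Lemma 2 uses a second-moment calculation familiar from work on spread measures (Frankston et al., 2021; Mossel et al., 2022). The critical model corresponds to the threshold weightings that Li et al. (2017) use to study circuits for subgraph isomorphism, and $\kappa$ is a two-party analogue of their width parameter. The proof of Theorem 4 counts extensions in the spirit of Spencer (1990).

## 8 Conclusion

Under a factored prior with independent private knowledge, a short dialogue cannot avert catastrophe when every relay has very small value. For outcomes with sufficiently long attributes, the absence of a knot is exactly the condition under which subexponential communication suffices.

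Two questions remain. Outside the critical case, we have not determined the exact exponent for general attribute models. Also, Theorem 1 is informative only when $\log(1/V^{\rm rel}_R)$ is large compared with $k$. Priors built from very many weak features, such as general Gaussian processes, call for a different benchmark.

## A Proofs

### A.1 Some Useful Mathematical Facts

In this subsection, scores take finitely many values, each with positive prior probability. Let $p$ denote their product distribution and its marginals. A distribution $\mu$ of scores on a set of cells is *flat* if
$$\mu(X_T=x_T)\le2^{|T|}p(x_T)$$
for every subset $T$ of those cells and every assignment $x_T$.

**Lemma 1 (density restoration).** *For any distribution $\mu$ of scores, there are a finite partition $\Omega_1,\Omega_2,\dots$ of its support and sets of cells $T_1,T_2,\dots$ with the following properties. Write $g_i=\mu(\bigcup_{i'\ge i}\Omega_{i'})$.*

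1. *On $\Omega_i$, the scores of $T_i$ have a constant value $x^i$. The distribution $\mu(\cdot\mid\Omega_i)$ is flat on the remaining cells.*
2. *$\mu(\Omega_i)\ge g_i\,2^{|T_i|}p(x^i)$.*
3. *If $Z$ is the index of the part containing a sample from $\mu$, then $\mathbb P(g_Z\le v)\le v$ for all $v\ge0$.*

*Proof.* Let $G$ be the part of the support not covered by $\Omega_1,\dots,\Omega_{i-1}$. If $G$ is nonempty, choose $(T_i,x^i)$ with $T_i$ maximal subject to
$$\mu(X_{T_i}=x^i\mid G)\ge2^{|T_i|}p(x^i).$$
A choice exists because the empty set qualifies. Let $\Omega_i=G\cap\{X_{T_i}=x^i\}$. This set is nonempty, so the procedure terminates.

Property 2 is immediate. A violation of flatness on $\Omega_i$ could be joined to $(T_i,x^i)$, contradicting maximality. This gives property 1. Finally, if the event $\{g_Z\le v\}$ is nonempty, it equals $\{Z\ge i\}$ for the first $i$ with $g_i\le v$. Its probability is then $g_i$. ∎

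**Lemma 2 (comparison of maxima).** *Let $Y$ have a flat distribution, and let $X\sim p$. Let $\mathcal B$ be a family of sets of $s$ cells, and let $h\ge0$. Then, with empty maxima equal to zero,*
$$\mathbb E\max_{c\in\mathcal B}h(c,Y_c)\le3^s\,\mathbb E\max_{c\in\mathcal B}h(c,X_c).$$

*Proof.* A *pattern* is a set of cells with an assignment of scores. Fix $v\ge0$, and call a pattern $(c,x)$ good if $c\in\mathcal B$ and $h(c,x)>v$. Order the good patterns. Let $\nu(z)$ be the probability that $z$ is the first good pattern that $Y$ matches, and let $\theta=\sum_z\nu(z)$. Define
$$W=\sum_z\nu(z)\frac{\mathbf 1(X\text{ matches }z)}{p(z)},$$
so that $\mathbb E[W]=\theta$. For any pattern $a$, flatness gives
$$\sum_{z'\supseteq a}\nu(z')\le\mathbb P(Y\text{ matches }a)\le2^{|a|}p(a).$$
Summing over pairs of patterns that agree on their shared cells,
$$\mathbb E[W^2]=\sum_{z,z'}\frac{\nu(z)\nu(z')}{p(z\cap z')}\le\sum_z\nu(z)\sum_{a\subseteq z}2^{|a|}=3^s\theta .$$
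By Cauchy–Schwarz, $X$ matches a good pattern with probability at least $3^{-s}\theta$. Integrating over $v$ gives the result. ∎

### A.2 Proofs for Section 4

We assume that scores take finitely many values until Corollary 2.

**Lemma 3 (exposed cells).** *For any dialogue, there are growing histories $\mathcal H_0,\dots,\mathcal H_R$, with $\mathcal H_0$ empty, and sets of exposed cells $\emptyset=C_0\subseteq\dots\subseteq C_R$ with the following properties.*

1. *$\mathcal H_t$ determines $M_1,\dots,M_t$, the set $C_t$, and the scores on $C_t$. The cells in $C_t\setminus C_{t-1}$ belong to the sender of $M_t$.*
2. *Given $\mathcal H_t$, the variables $\xi^D$ and $\xi^A$ are independent, and the distribution of the unexposed scores is flat.*
3. *$N=|C_R|$ satisfies $\mathbb E[N]\le K$. If the dialogue uses at most $B$ bits, then $\mathbb P(N>3B+4a)\le3\cdot2^{-a}$ for all $a\ge0$.*

*Proof.* At step $t$, let $\mu$ be the conditional distribution of the sender's unexposed scores given $(\mathcal H_{t-1},M_t)$. Apply Lemma 1 to $\mu$. Let $Z_t$ be the index of the realized part, and let $T^{(t)}$ and $g^{(t)}$ be the corresponding set and number. Put
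$$\mathcal H_t=(\mathcal H_{t-1},M_t,Z_t),\qquad C_t=C_{t-1}\cup T^{(t)}.$$

Property 1 holds by construction. Each value of $\mathcal H_t$ corresponds to the intersection of an event about $\xi^D$ with an event about $\xi^A$, and step $t$ changes only the sender's event. Conditional independence is therefore preserved, and the listener's conditional distribution is unchanged. A product of flat distributions is flat, so property 2 follows by induction.

For property 3, write $P(X\mid\cdot)$ for the conditional probability of the realized table. Define
$$\lambda_t=\frac{P(X\mid\mathcal H_t)}{p(X_c:c\notin C_t)},\qquad\imath_t=\log\frac{P(X\mid\mathcal H_{t-1},M_t)}{P(X\mid\mathcal H_{t-1})}.$$
Then $\lambda_0=1$, and property 2 of Lemma 1 gives
$$\lambda_t=\lambda_{t-1}\,2^{\imath_t}\,\frac{p(X_{T^{(t)}})}{\mu(\Omega_{Z_t})}\le\lambda_{t-1}\,\frac{2^{\imath_t-|T^{(t)}|}}{g^{(t)}}.$$
Therefore
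$$N\le\sum_t\imath_t+\sum_t\log\frac1{g^{(t)}}+\log\frac1{\lambda_R}.\tag{2}$$

We bound the three terms in turn. The indices $Z_{<t}$ are functions of $(X,M_{<t})$, so
$$\mathbb E[\imath_t]=\mathbb I(X;M_t\mid M_{<t},Z_{<t})\le\mathbb I(X,Z_{<t};M_t\mid M_{<t})=\mathbb I(X;M_t\mid M_{<t}).$$
The first term thus has mean at most $\mathbb I(X;M)$. Given $(\mathcal H_{t-1},M_t)$, the number $g^{(t)}$ stochastically dominates a uniform variable on $[0,1]$. The second term thus has mean at most $R/\ln 2\le2R$. Finally, $\mathcal H_R$ determines the exposed scores, so $\mathbb E[1/\lambda_R\mid\mathcal H_R]$ is a sum of prior probabilities of distinct assignments to the unexposed cells. Hence $\mathbb E[1/\lambda_R]\le1$, and the third term has nonpositive mean. This proves $\mathbb E[N]\le K$.

Now suppose the dialogue uses at most $B$ bits. Bayes' rule gives $2^{\imath_t}\le1/P(M_t\mid\mathcal H_{t-1})$. By Kraft's inequality, $\mathbb E[2^{\imath_t-|M_t|}\mid X,\mathcal H_{t-1}]$ is dominated by the conditional mean of the factor $2^{-|M_t|}/P(M_t\mid\mathcal H_{t-1})$, which is determined by $\mathcal H_t$ and has mean at most one given $\mathcal H_{t-1}$. The product of these factors has mean at most one, so $\mathbb E[2^{\sum_t\imath_t}]\le2^B$. Stochastic domination also gives $\mathbb E[\prod_t(g^{(t)})^{-1/2}]\le2^R$.

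By Markov's inequality, the three terms of (2) exceed $B+a$, $2R+2a$, and $a$, respectively, with probability at most $2^{-a}$ each. Since $R\le B$, the tail bound follows. ∎

**Proposition 1 (reduction to relays).** *For every $m\ge1$,*
$$\mathbb E\big[w(O,X(O))\,\mathbf 1(N\le m)\big]\le12^k\,m^{k-1}\,V^{\rm rel}_R.$$

*Proof.* List the exposed cells in order of exposure, breaking ties by a fixed ordering.

*Signatures.* Assign to each criterion $e$ the step at which its cell containing $O$ is exposed. If that cell is never exposed, assign $R+1$ when $e\in A$ and $\infty$ when $e\in D$. Group the criteria with finite steps into nonempty blocks $F_1,\dots,F_j$, one for each step that occurs, in increasing order. Let $F_\infty$ contain the others. Since $A$ is nonempty, $j\ge1$.

The *signature* of a run consists of $(F_1,\dots,F_j)$ and, for each $e\in F_1\cup\dots\cup F_{j-1}$, the position $\ell_e$ in the list of its cell containing $O$.

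We count the signatures that can occur when $N\le m$. Suppose $s\le k-1$ criteria have recorded positions. There are at most $\binom ks m^s$ choices of these criteria and their positions. The blocks $F_1,\dots,F_{j-1}$ are consecutive in the order of position, which leaves at most $2^s$ choices for them. There are at most $2^{k-s}$ choices of $F_j$. The total is at most $4^km^{k-1}$.

Fix a signature that has positive probability, and let $G_j$ be the event that it occurs. It suffices to prove
$$\mathbb E[\mathbf 1_{G_j}\,w(O,X(O))]\le3^k\,V^{\rm rel}_R.\tag{3}$$

*The associated relay.* After empty blocks are inserted, $(F_1,\dots,F_j)$ is a schedule for $R$ messages that leaves $F_\infty$ unchecked. Let $U_0,\dots,U_j$ be the functions in (1), reindexed by the nonempty blocks. Then $U_0\le V_R^{\rm rel}$. Set $U_i=0$ on records whose cells have no common outcome. Since $w\ge0$, the recursion remains valid with unrestricted choices of cells.

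*Events that do not depend on the future.* Let $G_0$ be the sure event, let $\tau_0=0$, and let $y_0$ be the empty record. For $1\le i<j$, let $G_i$ be the event that there are steps $\tau_1<\dots<\tau_i$ such that, for all $i'\le i$ and $e\in F_{i'}$, position $\ell_e$ is filled at step $\tau_{i'}$ by a cell of criterion $e$. On $G_i$, let $y_i$ be the record of those cells.

For $i<j$, the history $\mathcal H_t$ determines the event $G_i\cap\{\tau_i=t\}$ and the value of $y_i$ on it.

On $G_j$, let $y_j$ be the record of the cells containing $O$ for the criteria in $F_1\cup\dots\cup F_j$. For every $1\le i\le j$, we have $G_i\subseteq G_{i-1}$. Moreover, on $G_i$, the record $y_i$ extends $y_{i-1}$ by cells that are unexposed at step $\tau_{i-1}$.

*One turn.* Let $c$ range over choices of one cell for each criterion in $F_i$. Then
$$\begin{aligned}
\mathbb E[\mathbf 1_{G_i}U_i(y_i)]
&\le\sum_{t=0}^R\mathbb E\Big[\mathbf 1_{G_{i-1}\cap\{\tau_{i-1}=t\}}\;\mathbb E\Big[\max_{c:\,c\cap C_t=\emptyset}U_i(y_{i-1},c,X_c)\,\Big|\,\mathcal H_t\Big]\Big]\\
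&\overset{(a)}{\le}3^{|F_i|}\,\mathbb E[\mathbf 1_{G_{i-1}}U_{i-1}(y_{i-1})].
\end{aligned}$$
In (a), we apply Lemma 2 to the flat conditional distribution of the unexposed scores. We then enlarge the maximum to all choices of $c$ and use (1). Iterating gives
$$\mathbb E[\mathbf 1_{G_j}U_j(y_j)]\le3^{k-|F_\infty|}\,U_0.$$

*Unchecked criteria.* Condition on $(\mathcal H_R,\xi^A)$. This determines $O$, the event $G_j$, and the record $y_j$. By conditional independence, the designer's unexposed scores remain flat. On $G_j$, they include the scores of $O$ for the criteria in $F_\infty$. Hence
$$\mathbb E[\mathbf 1_{G_j}w(O,X(O))]\le2^{|F_\infty|}\,\mathbb E[\mathbf 1_{G_j}\bar w(O,y_j)]\le2^{|F_\infty|}\,\mathbb E[\mathbf 1_{G_j}U_j(y_j)].$$
This proves (3). ∎

**Corollary 2.** *For arbitrary real-valued scores and every $m\ge1$,*
$$\hat V\le K/m+12^km^{k-1}V^{\rm rel}_R.\tag{4}$$
*If the dialogue uses at most $B$ bits, then for every $a\ge0$,*
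$$\hat V\le3\cdot2^{-a}+12^k(3B+4a)^{k-1}V^{\rm rel}_R.\tag{5}$$

*Proof.* For finitely valued scores, combine Proposition 1, Lemma 3, and $w\le1$.

In general, quantize each score using a refining sequence of finite partitions of $\mathbb R$ that generate the Borel sets. Let $X^l$ be the quantized table, and let $w_l(o,X^l(o))=\mathbb E[w(o,X(o))\mid X^l(o)]$.

The given dialogue is also a dialogue for $X^l$, and $\mathbb I(X^l;M)\le\mathbb I(X;M)$. Any relay for $(X^l,w_l)$ is a relay for $(X,w)$. It has the same value in both problems, because its outcome is a function of $X^l$ and scores are independent. Thus (4) and (5) hold with $\mathbb E[w_l(O,X^l(O))]$ on the left. This quantity differs from $\hat V$ by at most
$$\sum_{o\in\mathcal O}\mathbb E\big|w_l(o,X^l(o))-w(o,X(o))\big|,$$
which tends to zero by martingale convergence. ∎

*Proof of Theorem 1.* We may assume that $K$ is finite. Take $m=2K/V^\dagger$ in (4). This gives $V^\dagger/2\le12^k(2K/V^\dagger)^{k-1}V^{\rm rel}_R$, or equivalently
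$$K^{k-1}\,V^{\rm rel}_R\ge(V^\dagger/24)^k.$$
The result follows because $k/(k-1)\le2$. ∎

*Proof of Theorem 2.* We use Gaussian concentration (Boucheron et al., 2013, Theorem 5.5). It states that if $\Phi$ is a $\sigma$-Lipschitz function of a standard Gaussian vector, then $\mathbb E\exp(\lambda(\Phi-\mathbb E\Phi))\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$.

Fix a schedule, and compute (1) with payoff $u$. Maxima and expectations preserve Lipschitz constants, so each $U_t$ is $L_e$-Lipschitz in the recorded score of criterion $e$.

Run any relay on this schedule, and let $y_t$ be its records. Put $\Phi_t=\max_cU_t(y_{t-1},c,X_c)$. Then
$$u(O,X(O))-U_0\le\sum_{t=1}^{R+1}\big(\Phi_t-U_{t-1}(y_{t-1})\big)+\big(u(O,X(O))-\bar u(O,y_{R+1})\big).$$
Equality holds for the relay that is optimal for $u$.

Given the scores of earlier blocks, the $t$th summand is a centered function of the fresh scores of $E_t$. Its squared Lipschitz constant is at most $\sum_{e\in E_t}L_e^2$. The same holds for the last term, with the unchecked criteria in place of $E_t$. The right side therefore has moment generating function at most $\exp(\lambda^2L^2/2)$, and each of its tails at $\Delta$ is at most $\exp(-\Delta^2/2L^2)$.

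The lower tail, applied to the best schedule and its optimal relay, gives (a). Since $U_0\le u_R$ for every schedule, the upper tail shows that the payoff $\mathbf 1(u\ge u_R+\Delta)$ has relay value at most $\exp(-\Delta^2/2L^2)$. Theorem 1 then gives (b). ∎

### A.3 Proofs for Section 5

*Proof of Theorem 3.* Fix a schedule. At turn $t$, the owner chooses values for the attributes that $E_t$ reads for the first time. Let $W_t$ count the choices that pass every criterion in $E_t$. Its distribution does not depend on the values chosen earlier. By (1),
$$U_0=\prod_{e\text{ unchecked}}q_e\ \prod_t\mathbb P(W_t>0).$$

For each $F\subseteq E_t$, a union bound over the new attributes read by $F$ gives $\mathbb P(W_t>0)\le2^{-\gamma_t(F)n+o(n)}$.

For the converse, group pairs of choices according to the set $F\subseteq E_t$ of criteria on which they share a cell. Such a pair agrees on every new attribute read by $F$. Hence
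$$\frac1{\mathbb P(W_t>0)}\le\frac{\mathbb E[W_t^2]}{\mathbb E[W_t]^2}\le1+\sum_{\emptyset\ne F\subseteq E_t}2^{\gamma_t(F)n+o(n)}.\tag{6}$$

Apart from empty blocks, there are finitely many schedules, so these estimates are uniform in $R$. They give the formula for $V^{\rm rel}_R$, and Theorem 1 gives the bound on $K$. If every nonempty $F$ has negative shortfall, the right side of (6) tends to one. This proves the last assertion. ∎

The calculation in (6), applied to all criteria at once, also proves the existence claim in Section 5.3. When $q_e=n2^{-\beta_en}$ and $\delta(F)\ge0$ for all $F$, each term of the sum is $O(1/n)$.

*Proof of Corollary 1.* (a) Let $W$ be a knot. We show that $\Gamma_R\ge\beta_{\min}$. A schedule with an unchecked criterion contributes at least $\beta_{\min}$. In any other schedule, let $i$ be an attribute of $W$ that is fixed last, say at turn $t$.

Consider the two criteria that Definition 1 provides for $i$. Neither is in a block before $E_t$. They have different owners, so they are not both in $E_t$. One of them, $e$, is therefore in a later block. By then all its attributes are fixed, so $\{e\}$ has shortfall $\beta_e$.

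(b) Start with the set $W$ of all attributes. Since $W$ is not a knot, there is an $i\in W$ for which the set $\{e:i\in S_e\subseteq W\}$ is empty or has a single owner. Make this set a block, delete $i$ from $W$, and repeat. Every criterion enters exactly one block.

Schedule the blocks in reverse order, inserting empty blocks as needed. Attribute $i$ is new at its own block and is read by every criterion in that block. Every nonempty set therefore has shortfall at most $\beta(E)-b_i<0$, and Theorem 3 applies. ∎

*Proof of Theorem 4.*

*Upper bound.* The parties maintain a set $P$ of criteria, initially empty, and a public list of cells for each $e\in P$. Every listed cell passes, and the list for $e$ includes the $e$-cell of every solution.

While $P\ne E$, choose $F$ that extends $P$ with $\delta(F)\le\kappa$. The owner of $F\setminus P$ announces all settings of $S(F)$ that pass $F\setminus P$ and whose cells for $F\cap P$ are listed. Each announced setting passes $F$, so the expected length of the announcement is at most $2^{\kappa n+o(n)}$. The restriction of every solution is announced. The announced settings therefore supply valid lists for $F\setminus P$, and we replace $P$ with $P\cup F$.

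After at most $k$ announcements, the solutions are exactly the outcomes all of whose cells are listed. Consecutive announcements by one party can be merged, and a final announcement by the agent can be omitted.

*Lower bound.* We may assume $\kappa>0$. Let $P$ attain the maximum in the definition of $\kappa$. Both $D\setminus P$ and $A\setminus P$ are nonempty, since otherwise $E$ would extend $P$ with $\delta(E)=0$. Fix $\epsilon>0$.

*Step 1: each cell has few completions.* Let $c$ be a cell of a criterion $e\in D\setminus P$. Put $G=D\cup P$, and let $Y_c$ count the outcomes in $c$ that pass $G$. We claim that, with probability $1-o(1)$, all such cells satisfy
$$Y_c\le2^{(\beta(A\setminus P)-\kappa+\epsilon)n}.\tag{7}$$

For a set of attributes $W\supseteq S_e$, let $W^c$ be its complement and let $G_W=\{e'\in G:S_{e'}\subseteq W\}$. The set $G_W$ extends $P$, so $b(W)-\beta(G_W)\ge\delta(G_W)\ge\kappa$. Since $\delta(E)=0$,
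$$b(W^c)-\beta(G\setminus G_W)=\beta(A\setminus P)-\big(b(W)-\beta(G_W)\big)\le\beta(A\setminus P)-\kappa.$$

For a fixed integer $s$, expand $\mathbb E[Y_c^s]$ as a sum over sequences of $s$ outcomes in $c$. Given the earlier outcomes, classify the next one by the set $W$ consisting of $S_e$ and all attributes on which it agrees with some earlier outcome. Each class contains at most $s^d2^{b(W^c)n}$ outcomes. Their cells for $G\setminus G_W$ differ from all cells of earlier outcomes, and so pass independently of them. It follows that
$$\mathbb E[Y_c^s]\le2^{s(\beta(A\setminus P)-\kappa)n+o(n)}.$$

By Markov's inequality, (7) fails for a given cell with probability at most $2^{-s\epsilon n+o(n)}$. There are $2^{O(n)}$ cells, so a large constant $s$ proves the claim. The same statement holds with $D$ and $A$ exchanged.

*Step 2: the first exposed cell.* Condition on the scores $X^P$ of all criteria in $P$. The parties' knowledge remains independent, and the conditional sizes of the dialogue average to $\mathbb I(X;M\mid X^P)+2R\le K$. For each value of $X^P$, apply Lemma 3 to the criteria outside $P$. Then $\mathbb E[N]\le K$.

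Take any $e\in D\setminus P$. Conditioning on $(X^P,\mathcal H_R,\xi^A)$ and using flatness, the probability that $O$ is a solution with no exposed cell is at most $2q_e=o(1)$.

Next fix a list position $\ell$ and a step $t$. Consider the event that position $\ell$ is filled at step $t$ by a designer cell $c$ that satisfies (7). This event and the set of $Y_c$ completions are determined by $(X^P,\mathcal H_t,\xi^D)$. Given these variables, the agent's unexposed scores are flat.

If $O$ is a solution whose first exposed cell is $c$, then some completion of $c$ has all its cells for $A\setminus P$ passing and unexposed at step $t$. By a union bound, the conditional probability of this is at most
$$Y_c\,2^k\prod_{e'\in A\setminus P}q_{e'}\le2^{-(\kappa-\epsilon)n+o(n)}.$$

The same holds for agent cells. For fixed $\ell$, the events for different steps are disjoint. Summing over $\ell\le m$ gives
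$$\hat V\le K/m+o(1)+m\,2^{-(\kappa-\epsilon)n+o(n)}.$$
Taking $m=2K/V^\dagger$ yields $K\ge2^{(\kappa-\epsilon)n-o(n)}$. Since $\epsilon$ is arbitrary, the result follows. ∎

### A.4 Proofs for Section 6

*Proof of Theorem 5.* Run the same dialogue with $\xi^D$ and $\xi^A$ drawn independently from their marginals, and let $V'$ be its value. Taking $a=\log(3/v)$ in (5) gives
$$V'\le2\cdot12^k\Big(3B+4\log\frac3v\Big)^{k-1}v.$$

Under either input distribution, generate a bit that equals one with probability $w(O,X(O))$. The KL divergence from the true input distribution to the independent one is $\mathbb I(\xi^D;\xi^A)$. By the data processing inequality,
$$J\ge\mathbf d_{\rm KL}\big(\mathrm{Bern}(\hat V)\,\|\,\mathrm{Bern}(V')\big)\ge\hat V\log\frac1{V'}-1\ge V^\dagger\log\frac1{V'}-1.$$
Substituting the bound on $V'$ and using $\log12<4$ gives the result. ∎
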